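# A short proof of the Berry-Esséen bound of frequency polygons for ϕ-mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Xing obtained a Berry-Esséen bound for the frequency polygon of a ϕ-mixing sample by the method of big and small blocks. We give a short proof of their theorem that quotes only the covariance inequality for ϕ-mixing variables and Esséen's smoothing inequality. The proof also gives a sharper bound. Suppose that the observations have a common bounded density, that $\sum m\phi^{1/2}(m)<\infty$, and that the bin width $b_n$ tends to zero. Wherever the variance $\sigma_n^2(x)$ of the estimator is positive, the error of the normal approximation is then at most $C(nb_n\sigma_n(x))^{-2/3}$. This is $O(n^{-4/15})$ if $b_n\asymp n^{-1/5}$ and the density is continuous and positive at $x$.

**MSC:** 60F05; 62G20

**Keywords:** Berry-Esséen bound; ϕ-mixing; frequency polygon; characteristic function

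## 1 Introduction

We begin with the dependence condition. For a sequence $\{X_j, j\ge1\}$ and $m\ge1$, put

$$\phi(m)=\sup_{k\ge1}\ \sup\big\{|P(H\mid G)-P(H)| : G\in\sigma(X_j,j\le k),\ P(G)>0,\ H\in\sigma(X_j,j>k+m)\big\},\tag{1.1}$$

and let $\phi(0)=1$. The sequence is ϕ-mixing when $\phi(m)\to0$, a notion due to Dobrushin [1]. Writing $j\ge k+m$ in (1.1) can only enlarge the coefficients, so our results hold for that convention too.

Next we recall the estimator. Let $X_1,\dots,X_n$ have a common density $f$, and cut the line into bins $I_k=[(k-1)b_n,kb_n)$. Given $x$, take the integer $k_0$ with $(k_0-\frac12)b_n\le x<(k_0+\frac12)b_n$, and put $\theta=\frac12+k_0-x/b_n\in(0,1]$. The frequency polygon interpolates the histogram linearly between the midpoints of the bins, that is,

$$\widehat f(x)=\frac1{nb_n}\sum_{j=1}^nW_j,\qquad W_j=\theta\,\mathbf 1\{X_j\in I_{k_0}\}+(1-\theta)\,\mathbf 1\{X_j\in I_{k_0+1}\}.\tag{1.2}$$

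Scott [2] showed that this inexpensive estimator converges at rates comparable to those of kernel estimators. Its asymptotic normality for mixing random fields was established by Carbon et al. [3] and El Machkouri [4]. Huang and Xing [5] gave a Berry-Esséen bound for ϕ-mixing samples, and we know of no other proof of their theorem. Their argument has eight lemmas. It divides the sample into big blocks, small blocks and a remainder, and bounds these by a Rosenthal-type inequality. It then replaces the big blocks by independent copies, using covariance and smoothing inequalities, applies the classical Berry-Esséen theorem, and corrects for the change of variance and the discarded terms.

There are also general results on mixing sums. Rio [6] proved the rate $n^{-1/2}$ for a fixed bounded stationary sequence with $\sum m\phi(m)<\infty$. Williams and Hafouta [7] treat ϕ-mixing arrays with bounded third moments, linearly growing variance and a sufficiently large mixing exponent. The summands in (1.2), however, change with $n$ and have variances tending to zero. The closest general result is that of Dedecker et al. [8, Corollary 4.3 and Remark 4.4]. By martingale approximation they obtain the rate $V_n^{-1/4}(\log V_n)^{1/2}$, where $V_n$ is the variance of the sum. They assume bounded summands, maximal correlations with $\sum m\rho(m)<\infty$, and a lower variance bound like the one in Lemma 3.3 below. That rate does not give the whole theorem of [5]; see Remark 2.2.

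For the sum in (1.2) we prove the rate $V_n^{-1/3}$ directly, under assumptions weaker than those of [5], and their theorem follows in a few lines. Removing one summand at a time shows that the characteristic function of the centered, unnormalized sum is within $O(s)$ of the Gaussian one at frequency $s$. One cut in the middle of the sample then improves the error to $O(s^2)$ at frequencies where the Gaussian term is negligible. The block scheme, the moment inequality, the independent copies and the Berry-Esséen theorem for independent variables are not needed.

The devices we use have precedents. The telescoping in Lemma 3.4 is a Fourier form of Rio's version of the Lindeberg method [9], which Neumann and Paparoditis [10] applied to triangular arrays. Expansions in products of factors $e^{isY}-1$ were used by Tikhomirov [11]. Estimating a mixed moment at its largest gap is standard; see Doukhan and Louhichi [12]. Inequality (3.10) is a mixing analogue of Newman's inequality [13] for associated variables.

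Below, $C$ is a positive constant whose value may change between occurrences. It depends only on the bound for $f$ and the sequences $\{\phi(m)\}$ and $\{b_n\}$. The results are stated in Section 2 and proved in Section 3.

## 2 Main result

We work under three assumptions. Stationarity is not required.

(A1) The $X_j$ have a common density $f$, and $f\le M$ for some constant $M$.

(A2) $\sum_{m\ge1}m\phi^{1/2}(m)<\infty$.

(A3) $b_n\to0$.

Write $\sigma_n^2(x)=\operatorname{Var}\widehat f(x)$. When this is positive, set

$$S_n=\frac{\widehat f(x)-E\widehat f(x)}{\sigma_n(x)},\qquad \Delta_n=\sup_u|P(S_n<u)-\Phi(u)|,$$

where $\Phi$ is the standard normal distribution function. For positive integers $p,q$ and $\delta>0$, define, as in [5],

$$\gamma_{1n}=\frac{q}{p+q}\cdot\frac1{nb_n\sigma_n^2(x)},\qquad \gamma_{3n}=\frac{p^{\delta/2}}{(nb_n)^{1+\delta}\sigma_n^{2+\delta}(x)}.$$

**Theorem 2.1** *Assume (A1)-(A3). For all $n$ and $x$ with $\sigma_n(x)>0$,*

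$$\Delta_n\le C\big(nb_n\sigma_n(x)\big)^{-2/3}.\tag{2.1}$$

*Moreover, for all positive integers $p,q$ and all $\delta>0$,*

$$\Delta_n\le C\big\{\gamma_{1n}^{1/3}+\gamma_{3n}\big\}.\tag{2.2}$$

*The constant does not depend on $n,x,p,q$ or $\delta$.*

The bound of [5] involves three further nonnegative quantities:

$$\gamma_{2n}=\frac{p}{n^2b_n\sigma_n^2(x)},\qquad u_1(q)=\frac{q^{1-\rho/2}}{nb_n^{3/2}\sigma_n^2(x)},\qquad u_2(q)=\big(q^\rho pb_n\sigma_n^2(x)\big)^{-1/2}.$$

**Corollary 2.1** *Assume (A1) and (A3), and let $\phi(m)=O(m^{-\rho})$, where $\rho>\frac{7-58\epsilon}{36\epsilon}$ for some $0<\epsilon<\frac{57}{1650}$. If $\sigma_n(x)>0$, then for all positive integers $p,q$ and all $\delta>0$,*

$$\Delta_n\le C\big\{\gamma_{1n}^{1/3}+\gamma_{2n}^{1/3}+\gamma_{3n}+u_1(q)+u_2^{1/2}(q)\big\}.\tag{2.3}$$

This is Theorem 2.1 of [5] with several hypotheses removed. There it is also assumed that the sample is stationary, $f$ is continuous, $nb_n\to\infty$, $p+q\le n$, $q/p$ is bounded, and the five terms in (2.3) tend to zero.

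**Corollary 2.2** *Assume (A1)-(A3), and fix a point $x$ at which $f$ is continuous and positive. Then $\Delta_n=O((nb_n)^{-1/3})$. In particular, $\Delta_n=O(n^{-4/15})$ when $b_n\asymp n^{-1/5}$.*

**Remark 2.1** For this bin width, the rate reported in [5] is close to $n^{-1/6}$. We do not claim that $n^{-4/15}$ is optimal.

**Remark 2.2** The statement in [5] allows every $\delta>0$, although the Berry-Esséen theorem with moments of order $2+\delta$, which is used there, requires $\delta\le1$. The proof below covers the full range, and in that range the rate $V_n^{-1/4}$ is not enough. For example, let $f$ be continuous and positive at $x$, and take $b_n=n^{-1/2}$, $p=[n^{0.45}]$, $q=[n^{0.03}]$, $\delta=6$ and $\rho=40$. The variance bounds of Section 3 give $\sigma_n^2(x)\asymp(nb_n)^{-1}$. The right side of (2.3) is then of order $n^{-0.14}$, while $V_n^{-1/4}\asymp n^{-0.125}$.

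## 3 Proof

Assume (A1)-(A3), fix $n$ and $x$, and put

$$\mu=EW_1,\qquad v=EW_1^2,\qquad \eta_j=W_j-\mu,\qquad T_{k,m}=\sum_{k<j\le m}\eta_j,\qquad B=nb_n\sigma_n(x).$$

Thus $B^2=\operatorname{Var}T_{0,n}$ and $S_n=T_{0,n}/B$. Since $0\le W_j\le1$ and $P(W_j>0)\le2Mb_n$, we have

$$|\eta_j|\le1,\qquad E\eta_j^2\le v\le\min(1,2Mb_n),\qquad \mu^2\le2Mb_nv,\tag{3.1}$$

the last by the Cauchy-Schwarz inequality. For complex random variables, write $U^\circ=U-EU$ and $\operatorname{Cov}(U,V)=E(UV)-EU\,EV$, without conjugation. Note that $\|U^\circ\|_2\le\|U\|_2$.

The next two lemmas are the only results we quote.

**Lemma 3.1** (Ibragimov [14]; see also Bradley [15]) *Let $k,r\ge1$. Let $U$ and $V$ be real, square integrable, and measurable with respect to $\sigma(X_j,j\le k)$ and $\sigma(X_j,j\ge k+r)$, respectively. Then $|\operatorname{Cov}(U,V)|\le2\phi^{1/2}(r-1)\|U\|_2\|V\|_2$.*

Separating real and imaginary parts gives, for complex $U$ and $V$,

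$$|\operatorname{Cov}(U,V)|\le a_r\|U\|_2\|V\|_2,\qquad a_r:=4\phi^{1/2}(r-1).\tag{3.2}$$

By (A2), $A:=\sum_{r\ge1}ra_r$ is finite.

**Lemma 3.2** (Esséen; see Feller [16, Section XVI.3]) *There is an absolute constant $C_0$ such that, for every centered random variable $Y$ and every $\tau>0$,*

$$\sup_u|P(Y<u)-\Phi(u)|\le C_0\left\{\int_0^\tau\big|Ee^{itY}-e^{-t^2/2}\big|\frac{dt}t+\frac1\tau\right\}.$$

We first show that each summand adds an amount of order $v$ to the variance. For $1\le k\le m\le n$, let

$$d_{k,m}=\operatorname{Var}T_{k-1,m}-\operatorname{Var}T_{k,m}=E\eta_k^2+2\sum_{k<j\le m}E\eta_k\eta_j.$$

**Lemma 3.3** *We always have $d_{k,m}\le(1+2A)v$, and hence*

$$B^2\le(1+2A)nv.\tag{3.3}$$

*There is an $n_0\ge2$, independent of $x$, $k$ and $m$, such that $d_{k,m}\ge v/2$ whenever $n\ge n_0$.*

*Proof* By (3.2), $|E\eta_k\eta_j|\le a_{j-k}v$, which gives the upper bound. Since the $W_j$ are nonnegative, we also have $E\eta_k\eta_j\ge-\mu^2\ge-2Mb_nv$. Therefore

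$$d_{k,m}\ge v\Big\{1-2Mb_n-2\sum_{r\ge1}\min(2Mb_n,a_r)\Big\}.$$

The expression in braces tends to $1$ by (A3) and dominated convergence. □

In the next two lemmas, $v>0$, $n\ge n_0$ and $0<s\le1$. Put $\xi_j=e^{is\eta_j}-1$. Taylor's formula and (3.1) give

$$|\xi_j|\le s,\qquad \|\xi_j\|_2\le s\sqrt v,\qquad \|\xi_j-is\eta_j\|_2\le s^2\sqrt v,\qquad \big|E\xi_j+\tfrac12s^2E\eta_j^2\big|\le vs^3.\tag{3.4}$$

**Lemma 3.4** *For $0\le k\le m\le n$,*

$$\Big|Ee^{isT_{k,m}}-\exp\big(-\tfrac12s^2\operatorname{Var}T_{k,m}\big)\Big|\le Cs.\tag{3.5}$$

*Proof* Fix $m$, and write $R_k=e^{isT_{k,m}}$ and $\psi_k=ER_k$. The constants implied by $O(\cdot)$ in this proof depend only on $A$. From $R_{j-1}=R_j+\xi_jR_j$ we obtain

$$R_k=1+\sum_{k<j\le m}\xi_jR_j.\tag{3.6}$$

Hence $\psi_{k-1}=(1+E\xi_k)\psi_k+\sum_{k<j\le m}E(\xi_k^\circ\xi_jR_j)$ for $k\ge1$. Centering (3.6) gives $R_j=\psi_j+\sum_{j<l\le m}(\xi_lR_l)^\circ$, and substitution yields the identity

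$$\psi_{k-1}=(1+E\xi_k)\psi_k+\sum_{k<j\le m}\operatorname{Cov}(\xi_k,\xi_j)\psi_j+\sum_{k<j<l\le m}E\big[\xi_k^\circ\,\xi_j\,(\xi_lR_l)^\circ\big].\tag{3.7}$$

For the first sum, (3.2) and (3.4) give

$$\operatorname{Cov}(\xi_k,\xi_j)+s^2E\eta_k\eta_j=\operatorname{Cov}(\xi_k-is\eta_k,\xi_j)+\operatorname{Cov}(is\eta_k,\xi_j-is\eta_j)=O(a_{j-k}vs^3).$$

We also have $|\psi_j|\le1$, $|\psi_j-\psi_k|\le(j-k)s$ and $|E\eta_k\eta_j|\le a_{j-k}v$. It follows that

$$\operatorname{Cov}(\xi_k,\xi_j)\psi_j=-s^2E(\eta_k\eta_j)\,\psi_k+O\big((j-k)a_{j-k}vs^3\big).$$

These errors add up to $O(vs^3)$.

Each term of the second sum can be read as a covariance across either of its two gaps:

$$E\big[\xi_k^\circ\xi_j(\xi_lR_l)^\circ\big]=\operatorname{Cov}\big(\xi_k,\ \xi_j(\xi_lR_l)^\circ\big)=\operatorname{Cov}\big(\xi_k^\circ\xi_j,\ \xi_lR_l\big).$$

Apply (3.2) at the larger gap $r=\max(j-k,l-j)$, using $|\xi_j|\le s$ and $|R_l|=1$. The term has modulus at most $a_rvs^3$. At most $2r$ pairs $(j,l)$ give the same $r$, so the second sum has modulus at most $2Avs^3$.

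With the last bound in (3.4), identity (3.7) now becomes

$$\psi_{k-1}=\big(1-\tfrac12s^2d_{k,m}\big)\psi_k+O(vs^3)=e^{-s^2d_{k,m}/2}\,\psi_k+O(vs^3).\tag{3.8}$$

The second equality uses Lemma 3.3 and $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$.

The numbers $g_k=\exp(-\frac12s^2\operatorname{Var}T_{k,m})$ satisfy $g_{k-1}=e^{-s^2d_{k,m}/2}g_k$ exactly. Since $d_{k,m}\ge v/2$,

$$|\psi_{k-1}-g_{k-1}|\le e^{-vs^2/4}|\psi_k-g_k|+Cvs^3.$$

Starting from $\psi_m=g_m=1$ and summing a geometric series, we find

$$|\psi_k-g_k|\le\frac{Cvs^3}{1-e^{-vs^2/4}}\le 8Cs,$$

because $1-e^{-y}\ge y/2$ on $[0,1]$. □

**Lemma 3.5** *We have*

$$\big|Ee^{isT_{0,n}}\big|\le2e^{-nvs^2/6}+Cs^2.\tag{3.9}$$

*Proof* Let $h=[n/2]$, $L_j=e^{isT_{0,j}}$ and $R_j=e^{isT_{j,n}}$. Expand $R_h$ by (3.6), and likewise write $L_h=1+\sum_{1\le j\le h}L_{j-1}\xi_j$. Then (3.2) gives

$$|\operatorname{Cov}(L_h,R_h)|\le\sum_{j\le h<l}\big|\operatorname{Cov}(L_{j-1}\xi_j,\ \xi_lR_l)\big|\le vs^2\sum_{j\le h<l}a_{l-j}\le As^2.\tag{3.10}$$

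Each half of the sum has at least $n/3$ terms, so its variance is at least $nv/6$ by Lemma 3.3. By Lemma 3.4, both $|EL_h|$ and $|ER_h|$ are at most $e^{-nvs^2/12}+Cs$. Hence

$$\big|Ee^{isT_{0,n}}\big|=|E(L_hR_h)|\le\big(e^{-nvs^2/12}+Cs\big)^2+As^2,$$

which implies (3.9). □

*Proof of Theorem 2.1* Since $\Delta_n\le1$, it suffices to prove (2.1) when $B\ge n_0$. In that case $v>0$, and $n\ge B\ge n_0$ because $|T_{0,n}|\le n$.

Let $D(t)=|Ee^{itS_n}-e^{-t^2/2}|$ for $0<t\le B$, and take $s=t/B$. Lemma 3.4 gives the first of the bounds

$$D(t)\le\frac{Ct}B,\qquad D(t)\le C\Big(\frac1{t^2}+\frac{t^2}{B^2}\Big).$$

The second follows from Lemma 3.5, (3.3) and $e^{-y}\le1/y$. Apply Lemma 3.2 with $\tau=B^{2/3}$, using the first bound below $B^{1/3}$ and the second above it:

$$\Delta_n\le C\left\{\int_0^{B^{1/3}}\frac{dt}B+\int_{B^{1/3}}^{B^{2/3}}\Big(\frac1{t^3}+\frac t{B^2}\Big)dt+B^{-2/3}\right\}\le CB^{-2/3}.$$

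This is (2.1).

For (2.2), put $\lambda=nb_n/B^2$. By (3.1) and (3.3), $\lambda\ge c:=1/(2M(1+2A))$ for every $n$. The definitions of $\gamma_{1n}$ and $\gamma_{3n}$ give

$$\gamma_{1n}=\frac{\lambda q}{p+q}\ge\frac c{2p},\qquad \gamma_{3n}=\lambda\Big(\frac p{B^2}\Big)^{\delta/2}.$$

If $p\le B^2$, then $B^{-2/3}\le p^{-1/3}\le C\gamma_{1n}^{1/3}$, and (2.2) follows from (2.1). If $p>B^2$, then $\gamma_{3n}\ge c$, and (2.2) follows from $\Delta_n\le1$. □

*Proof of Corollary 2.1* Since $\epsilon<\frac{57}{1650}<\frac7{202}$, we have $\rho>\frac{7-58\epsilon}{36\epsilon}>4$. Thus (A2) holds, and (2.2) implies (2.3). □

*Proof of Corollary 2.2* Both bins in (1.2) lie within distance $3b_n/2$ of $x$. For large $n$, each therefore has probability at least $b_nf(x)/2$. As $\theta^2+(1-\theta)^2\ge\frac12$, this gives $v\ge b_nf(x)/4$. Lemma 3.3 then yields $B^2\ge nv/2\ge nb_nf(x)/8>0$, and (2.1) applies. □
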